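\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\dM}{\mathrm{d}_{M}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\II}{\mathrm{II}}

\title{When is blurred total variation intrinsic?\\ Sharp thresholds and rates for distributions on a manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
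The blurred total variation (TV) distance is the TV distance between two distributions after Gaussian noise of scale $h$ has been added to both. Hore and Barber gave distribution-free confidence bounds for it, showed that on a linear subspace it can be computed within the subspace, and asked whether this extends to manifolds. We determine how far it does. On $k$-dimensional manifolds with reach at least $\tau$ and volume at most $V\tau^k$, in any ambient dimension, blurred TV is close to its intrinsic heat-kernel version, uniformly over all pairs of distributions, when $h\ll\tau/(k+\sqrt{\log V})$. Above this threshold, bending a manifold without stretching it can move blurred TV from nearly $0$ to nearly $1$. As $h\to0$ with $k,\tau,V$ fixed, the worst-case discrepancy has exact order $h\log\log(1/h)/\log(1/h)$. On every individual compact smooth manifold it has exact order $h^{3/2}$. The Hore--Barber bound therefore certifies intrinsic similarity without knowledge of the manifold. For $k\ge2$, no method improves the order of its worst-case error, even with unlimited data.
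\end{abstract}

\noindent\textbf{Keywords:} Blurred TV distance, distribution-free, equivalence testing, heat kernel, intrinsic dimension, reach.

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent i.i.d.\ samples from distributions $P$ and $Q$ on $\R^d$, and consider the task of certifying that $P$ and $Q$ are close. \citet{HB} show that, without assumptions, this cannot be done in TV distance for continuous distributions. They propose the blurred TV distance
\[
\dtv^h(P,Q)=\dtv\bigl(P*\mathcal N(0,h^2I_d),\,Q*\mathcal N(0,h^2I_d)\bigr)
\]
instead. Writing $\widehat P_n,\widehat Q_m$ for the empirical distributions, their Theorem 3.1 states that
\begin{equation}\label{eq:U}
\hat U_\alpha=\dtv^h(\widehat P_n,\widehat Q_m)+\epsilon_{n,m,\alpha},\qquad
\epsilon_{n,m,\alpha}=\sqrt{\tfrac12\log(1/\alpha)\left(\tfrac1n+\tfrac1m\right)},
\end{equation}
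is a distribution-free upper confidence bound (DF-UCB): $\mathbb P\{\dtv^h(P,Q)\le\hat U_\alpha\}\ge1-\alpha$ for all $P,Q$.

In high dimensions, the usefulness of this bound rests on their Theorem 4.2. If $P$ and $Q$ lie in a $k$-dimensional subspace, then $\dtv^h(P,Q)$ equals the blurred TV computed with $k$-dimensional noise inside that subspace. They leave open whether there is a similar statement for a curved manifold. Such a statement must hold for arbitrary distributions, since it is to be applied to empirical measures and in an assumption-free setting. We study the question over the following class.

\begin{definition}
For $k\ge1$, $\tau>0$ and $V\ge1$, let $\cM_k(\tau,V)$ be the class of compact, connected, smooth $k$-dimensional submanifolds $M$ without boundary, in a Euclidean space of any dimension, with reach at least $\tau$ and $\vol(M)\le V\tau^k$.
\end{definition}

Reach at least $\tau$ means that each point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and subscripts such as $C_k$ indicate dependence on parameters. We fix a small universal constant $c_0$ and a large universal constant $C_1$.

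\subsection{Above a threshold, no intrinsic description is possible}

Two manifolds are isometric if some diffeomorphism $\iota$ between them preserves the lengths of curves. Any intrinsic quantity takes the same value at $(P,Q)$ and at the image pair $(\iota P,\iota Q)$. Blurred TV can fail this test completely.

\begin{theorem}\label{thm:hard}
For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Suppose that $V\ge(C_1k)^k$ and
\[
\frac{C_\epsilon\,\tau}{k+\sqrt{\log V}}\le h\le\tau .
\]
Then there are $M,M'\in\cM_k(\tau,V)$, an isometry $\iota:M\to M'$, and distributions $P,Q$ on $M$ such that
\[
\dtv^h(P,Q)\le\epsilon\qquad\text{and}\qquad\dtv^h(\iota P,\iota Q)\ge1-\epsilon .
\]
\end{theorem}

The lower bound on $V$ leaves room for the examples. It does not affect the order of the threshold, because $\sqrt{k\log(C_1k)}\le Ck$.

One might expect curvature to be harmless whenever the typical displacement $h\sqrt d$ is much smaller than the reach. The theorem refutes this. The example responsible for the term $k$ lies in $\R^{2k+1}$, so at $h\asymp\tau/k$ the blur moves points by only about $\tau/\sqrt k$. The term $\sqrt{\log V}$ has a different cause: a long curve can be wound through so many directions that the blur confuses its distant parts.

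\subsection{The intrinsic blurred total variation distance}

The natural way to blur within $M$ is to run Brownian motion on it.

\begin{definition}
Let $H_t(x,y)$ be the heat kernel of $\frac12\Delta_M$, where $\Delta_M$ is the Laplace--Beltrami operator. For distributions $P,Q$ on $M$, the \emph{intrinsic blurred TV distance} is
\[
\dM^h(P,Q)=\frac12\int_M\Bigl|\int_M H_{h^2}(x,y)\,(P-Q)(dx)\Bigr|\,dy .
\]
\end{definition}

This distance is preserved by isometries. On a linear subspace the same formula gives $k$-dimensional blurred TV, so the subspace theorem of Hore and Barber reads $\dtv^h=\dM^h$.

\paragraph{Prior work on smoothing near a manifold.}
The closest result we know is the subspace theorem just described. For sufficiently smooth densities, kernel integrals on a manifold have expansions with curvature corrections of order $h^2$ \citep{CL}. Goodness-of-fit and two-sample tests adapt to the intrinsic dimension under H\"older assumptions \citep{APS,CX}. \citet{BD} derive small-noise expansions of Gaussian-smoothed singular measures, and \citet{LL} study ambient and intrinsic smoothing of empirical measures in Wasserstein distance. Our problem is to compare two $L_1$ norms uniformly over all measures, including those with structure at scale $h$ or finer. The extremal measures turn out to be of this kind, and the resulting error is larger than $h^2$.

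Our proofs use several known tools: moment matching for Gaussian mixtures \citep[e.g.,][]{WY}, soft covering \citep{Wyner}, the $\chi^2$ method for smoothed empirical measures \citep{GGNP}, Huisken's identity for the Gaussian on a submanifold \citep{Huisken}, van der Corput's sublevel set bound \citep[see][]{CCW}, and classical Remez- and Jackson-type approximation arguments.

\subsection{Our contributions}
\begin{itemize}
\item We extend the subspace theorem to manifolds throughout the range of bandwidths that Theorem~\ref{thm:hard} leaves open, up to a constant factor. The constants are universal, and the ambient dimension plays no role.
\item We find the exact order of the error as $h\to0$, both in the worst case over $\cM_k(\tau,V)$ and on each fixed manifold.
\item We show that \eqref{eq:U} yields a confidence bound for the intrinsic distance, and we prove a matching lower bound on the large-sample error of every such confidence bound.
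\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:compare} compares the ambient and intrinsic distances. Section~\ref{sec:infer} gives the consequences for inference, and Section~\ref{sec:disc} lists what remains open. The appendices contain the proofs.

\section{Properties of blurred TV on a manifold}\label{sec:compare}

From now on we write $\kappa=h/\tau$ and $L=\log(1/\kappa)$, and we work below the threshold:
\begin{equation}\label{eq:small}
h\le\frac{c_0\,\tau}{k+\sqrt{\log V}} .
\end{equation}

\subsection{Dependence on the intrinsic geometry}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:small} and let $M\in\cM_k(\tau,V)$. For all distributions $P,Q$ on $M$,
\begin{equation}\label{eq:main}
-C(k\kappa)^2\le\dtv^h(P,Q)-\dM^h(P,Q)\le Ck\kappa .
\end{equation}
For arbitrary distributions $P,Q$ on $\R^d$ and any measurable nearest-point map $\Pi:\R^d\to M$,
\[
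\bigl|\dtv^h(P,Q)-\dM^h(\Pi P,\Pi Q)\bigr|\le Ck\kappa+\frac{\E_P|X-\Pi X|+\E_Q|Y-\Pi Y|}{\sqrt{2\pi}\,h}.
\]
\end{theorem}

The two sides of \eqref{eq:main} have different orders. Chords are shorter than geodesics, which can make $P$ and $Q$ harder to distinguish, but only at second order. The order $\kappa^2$ is attained by two point masses at arc distance $h$ on a circle of radius $\tau$. The leading effect of curvature has the opposite sign, because the coordinates normal to $M$ carry extra information about where a point came from.

The next result identifies this effect. Choose units so that $h=1$. For $x,y\in M$, let $\pi_y$ be the orthogonal projection onto the tangent space $T_y\cong\R^k$, and set
\[
s_y(x)=\pi_y(x-y),\qquad f_y(x)=x-y-s_y(x),\qquad B_y=\{x\in M:|x-y|^2<\tau\}.
\]
Let $\phi$ be the standard Gaussian density on $T_y$. With $\mu=P-Q$ and $g\in T_y$, define
\[
u_y(g)=\int_{B_y}\phi(g-s_y(x))\,\mu(dx),\qquad w_y(g)=\int_{B_y}\phi(g-s_y(x))\,f_y(x)\,\mu(dx).
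\]
Finally, for $Z\sim\mathcal N(0,1)$, let
\[
\Psi(u,\sigma)=\E|u+\sigma Z|-|u|=\E\,(\sigma|Z|-|u|)_+ .
\]

\begin{proposition}\label{prop:expand}
Assume \eqref{eq:small} with $h=1$. For all $M\in\cM_k(\tau,V)$ and all $P,Q$ on $M$,
\[
\Bigl|\,\dtv^1(P,Q)-\dM^1(P,Q)-\frac12\int_M\int_{T_y}\phi(g)\,\Psi\bigl(u_y(g),|w_y(g)|\bigr)\,dg\,dy\,\Bigr|\le C(k\kappa)^2 .
\]
\end{proposition}

Here $u_y$ is the difference of the blurred densities in tangent coordinates, and $w_y$ is the first-order signal in the normal directions. The integrand is appreciable only where $|u_y|\lesssim|w_y|$. The exact error is therefore governed by how large $w_y$ can be where $u_y$ nearly vanishes.

\subsection{The worst-case error}

Let $\Gamma$ be the supremum of $|\dtv^h(P,Q)-\dM^h(P,Q)|$ over all $M\in\cM_k(\tau,V)$ and all $P,Q$ on $M$.

\begin{theorem}\label{thm:worst}
Assume \eqref{eq:small} and $V\ge(C_1k)^k$.
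\begin{enumerate}
\item[(i)] We have
\[
c\,k\kappa\cdot\frac{k}{k+L}\le\Gamma\le Ck\kappa .
\]
In particular, $\Gamma\asymp kh/\tau$ whenever $h\ge e^{-k}\tau$.
\item[(ii)] If $\kappa$ is smaller than a constant depending only on $k$, then
\[
c\,\kappa\,\frac{\log L}{L}\le\Gamma\le C_k\,\kappa\,\frac{\log L}{L}.
\]
\end{enumerate}
\end{theorem}

The lower bounds come from pairs of isometric manifolds, so replacing the heat kernel by another intrinsic construction would not improve these orders.

To see where the rate in (ii) comes from, note that $u_y$ is analytic. If it is polynomially small in $\kappa$ on a substantial set, then about $p=L/\log L$ local moments of $\mu$ nearly vanish. Measures with this property can still have atoms spaced $p^{-1/2}$ apart. Over that distance, a manifold with curvature $\kappa$ can rise by $\kappa/p$, and so can separate the atoms of $P$ from those of $Q$ by this amount.

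\subsection{The error on a fixed manifold}

The extremal manifolds in Theorem~\ref{thm:worst} have wrinkles that depend on $h$. For a single manifold the rate is faster, and its exponent is always the same.

\begin{theorem}\label{thm:fixed}
Let $M\subset\R^d$ be any compact, connected, smooth submanifold without boundary, of positive dimension. For all sufficiently small $h$,
\[
c_M\,h^{3/2}\le\sup_{P,Q\text{ on }M}\bigl|\dtv^h(P,Q)-\dM^h(P,Q)\bigr|\le C_M\,h^{3/2}.
\]
The lower bound is attained by a pair $P,Q$ with four atoms in total.
\end{theorem}

On a smooth manifold, $w_y$ is essentially $h$ times a second derivative of $u_y$. The worst case is a double zero of $u_y$. There the integrand of Proposition~\ref{prop:expand} has size $h$ on a strip of width $\sqrt h$.

\section{Confidence bounds for the intrinsic distance}\label{sec:infer}

The statistic \eqref{eq:U} makes no reference to $M$. It nevertheless certifies intrinsic similarity, at a sample size that does not depend on $d$.

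\begin{proposition}\label{prop:ucb}
Assume \eqref{eq:small}. For all $M\in\cM_k(\tau,V)$, all $P,Q$ on $M$, and all $n,m\ge1$,
\[
\mathbb P\bigl\{\dM^h(P,Q)\le\hat U_\alpha+C(k\kappa)^2\bigr\}\ge1-\alpha
\]
and
\[
\E\hat U_\alpha\le\dM^h(P,Q)+\Gamma+\sqrt{\frac{\vol(M)}{(n\wedge m)\,h^k}}+\epsilon_{n,m,\alpha}.
\]
\end{proposition}

Validity costs only the second-order term in \eqref{eq:main}. The term $\Gamma$ remains as $n,m\to\infty$, and one might try to remove it by first estimating the manifold. This is impossible in general.

\begin{theorem}\label{thm:infer}
Let $k\ge2$, and assume \eqref{eq:small} and $V\ge(C_1k)^k$. Let $\hat U$ be any statistic, possibly randomized and depending on $k,\tau,V,h$, such that $\mathbb P\{\dM^h(P,Q)\le\hat U\}\ge1-\alpha$ for all $M\in\cM_k(\tau,V)$ and all $P,Q$ on $M$. Then there are $M\in\cM_k(\tau,V)$ and $P,Q$ on $M$ such that, for every $n$ and $m$,
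\[
\mathbb P\Bigl\{\hat U\ge\dM^h(P,Q)+\frac{c\,k^2\kappa}{k+L}\Bigr\}\ge1-\alpha .
\]
If $\kappa$ is smaller than a constant depending only on $k$, the same holds with excess $c\,\kappa\log L/L$.
\end{theorem}

Thus, for fixed $k\ge2$ and small $h$, the worst-case large-sample error of $\hat U_\alpha+C(k\kappa)^2$ is optimal up to a factor depending only on $k$.

\section{Discussion}\label{sec:disc}

Blurred TV is an approximately intrinsic quantity below the bandwidth $\tau/(k+\sqrt{\log V})$, and it need not be one above it. Several questions remain. Theorem~\ref{thm:worst} is sharp up to universal constants when $L\le k$, and up to constants depending on $k$ as $L\to\infty$, but we have not found the joint dependence on $k$ and $L$ in between. We have not treated manifolds of intermediate H\"older smoothness, for which we expect rates between those of Theorems~\ref{thm:worst} and~\ref{thm:fixed}. Our arguments also use the Gaussian kernel throughout, and we make no claim that the dependence on the sample sizes in Proposition~\ref{prop:ucb} is optimal.

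\appendix

\section{Proofs of results from Section~\ref{sec:intro}}

In all proofs we rescale so that the bandwidth is $1$, and hence $\kappa=1/\tau$. We write $\psi$ for the standard Gaussian density on the ambient space and $\Phi$ for the standard normal distribution function. We fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $1$ on the unit ball and supported in the open ball of radius $2$. Its profile is the same in every dimension, so the operator norms of $D\chi$ and $D^2\chi$ are bounded by a universal constant.

By \citet[Theorem 4.18]{Fed}, a compact submanifold has reach at least $\tau$ if and only if
\begin{equation}\label{eq:fed}
|f_y(x)|\le\frac{|x-y|^2}{2\tau}\qquad\text{for all }x,y\in M .
\end{equation}
It follows that a product of manifolds with reach at least $\tau$ also has reach at least $\tau$. For compactly supported $\mu=P-Q$, the Cauchy--Schwarz inequality gives
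\begin{equation}\label{eq:chi}
4\,\dtv^1(P,Q)^2\le\int\frac{(\mu*\psi)^2}{\psi}=\iint e^{\langle x,x'\rangle}\mu(dx)\mu(dx').
\end{equation}

\subsection{Two constructions}

Fix a smooth simple closed planar curve $\gamma$ of reach at least $4$ that meets the open unit disc exactly in $(-1,1)\times\{0\}$. The product $M_0=(\tau\gamma)^k\subset\R^{2k}$ has reach at least $4\tau$. It meets the ball $B(0,\tau)$ in a flat $k$-dimensional disc, whose span we identify with $\R^k$.

\begin{lemma}\label{lem:fold}
There is a universal $c_2\in(0,1/3]$ such that the following holds. Let $P_0,Q_0$ have disjoint finite supports in $\{s\in\R^k:|s|\le\tau/4\}$, with distinct atoms at least $\rho$ apart. Put $a=c_2\rho^2/\tau$. Then there are manifolds $M^+,M^-\subset\R^{2k+1}$ with reach at least $\tau$ and volume at most $(C\tau)^k$, and an isometry $M^-\to M^+$ that carries
\[
(P,Q):=(P_0\otimes\delta_a,\;Q_0\otimes\delta_{-a})\qquad\text{to}\qquad(P_0\otimes\delta_a,\;Q_0\otimes\delta_a).
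\]
The second pair has blurred TV equal to $\dtv^1(P_0,Q_0)$, while $\dtv^1(P,Q)\ge2\Phi(a)-1$.
\end{lemma}

\begin{proof}
On $\R^{2k}$, define
\[
F^\pm(z)=a\sum_{s\in\operatorname{supp}P_0}\chi\Bigl(\frac{4(z-s)}{\rho}\Bigr)\pm a\sum_{s\in\operatorname{supp}Q_0}\chi\Bigl(\frac{4(z-s)}{\rho}\Bigr),
\]
and let $M^\pm$ be the graph of $F^\pm$ over $M_0$. The bumps have disjoint supports, so $dF^+\otimes dF^+=dF^-\otimes dF^-$. The two graphs therefore induce the same metric on $M_0$, which gives the isometry.

Since $\rho\le\tau/2$, a small enough $c_2$ ensures that $F=F^\pm$ satisfies $\|DF\|\le1$ and $\|D^2F\|\le1/(2\tau)$. In particular, $\vol(M^\pm)\le\sqrt2\vol(M_0)\le(C\tau)^k$. For $z,z'\in M_0$, write $z'-z=v+v^\perp$ with $v$ tangent and $v^\perp$ normal to $M_0$ at $z$. Then $|v^\perp|\le|z'-z|^2/(8\tau)$. The chord $(z'-z,F(z')-F(z))$ differs from the tangent vector $(v,DF(z)v)$ by at most
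\[
2|v^\perp|+\frac{|z'-z|^2}{4\tau}\le\frac{|z'-z|^2}{2\tau},
\]
so \eqref{eq:fed} holds. The lower bound on $\dtv^1(P,Q)$ follows by looking at the sign of the last coordinate.
\end{proof}

\begin{lemma}\label{lem:moment}
For integers $p\ge k\ge1$, there are $P_0,Q_0$ with disjoint finite supports in the ball of radius $\sqrt p/4$ in $\R^k$, with distinct atoms at least $\rho=k/(24\sqrt p)$ apart, such that $\dtv^1(P_0,Q_0)\le2^{-p}$.
\end{lemma}

\begin{proof}
A maximal $\rho$-separated subset of the ball is a $\rho$-covering, so it has at least $(6p/k)^k$ points. The polynomials of degree at most $p$ form a space of dimension $\binom{p+k}{k}\le(2ep/k)^k<(6p/k)^k$. Hence some nonzero signed measure on these points annihilates all such polynomials. After normalization it has the form $P_0-Q_0$ with disjoint supports. Expanding the exponential in \eqref{eq:chi} gives
\[
\dtv^1(P_0,Q_0)^2\le\sum_{j>p}\frac{(p/16)^j}{j!}\le\sum_{j>p}(e/16)^j\le4^{-p}.\qedhere
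\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}: no intrinsic description above the threshold}

The hypothesis says that $1\le\tau\le(k+\sqrt{\log V})/C_\epsilon$. We may assume $C_\epsilon\ge2$. At least one of the following two cases holds.

\paragraph{Case 1: $k\ge C_\epsilon\tau/2$.}
Take $P_0,Q_0$ from Lemma~\ref{lem:moment} with $p=k$, and apply Lemma~\ref{lem:fold} with $\tau'=\max\{\tau,\sqrt k\}$ in place of $\tau$. Both manifolds have volume at most $(C\sqrt k\,\tau)^k\le V\tau^k$. The height satisfies
\[
a=c\min\{k/\tau,\sqrt k\}\ge c\sqrt{C_\epsilon/2}.
\]
Blurred TV is at most $2^{-k}\le2^{-C_\epsilon/2}$ on $M^+$ and at least $2\Phi(a)-1$ on $M^-$. It suffices to take $C_\epsilon$ large.

\paragraph{Case 2: $\sqrt{\log V}\ge C_\epsilon\tau/2$.}
Let $N=\lceil\sqrt V\rceil\ge2$. Fix a smooth even function $b$ that vanishes outside $(-2,2)$ and has $b'<0$ on $(0,2)$. Consider the closed curve
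\[
z(t)=\sum_{j\in\mathbb Z/16N\mathbb Z}b(t-j)\,e_j\in\R^{16N},\qquad t\in\R/16N\mathbb Z .
\]
Its derivative never vanishes. It is also injective, because $z(t)$ determines $|t-j|$ for each of the at least three integers $j$ with $|t-j|<2$.

We claim that its reach is bounded below independently of $N$. Consider the ratio $|f_y(x)|/|x-y|^2$ for $x=z(t)$ and $y=z(t')$. For $|t-t'|\le4$, this ratio does not depend on $N$ and is unchanged by integer shifts. It is bounded by Taylor's theorem near the diagonal and by compactness elsewhere. For the remaining pairs, $x$ and $y$ are orthogonal, so $|x-y|\ge b(1/2)$ and the ratio is at most $1/b(1/2)$. This proves the claim.

Dilate the curve by a large universal multiple of $\tau$. The result $M$ has reach at least $\tau$ and length between $16N\tau$ and $CN\tau$. Let $P$ be uniform on the points with parameters $4j$, and $Q$ uniform on those with parameters $8N+4j$, for $1\le j\le N$. These $2N$ points are orthogonal and have a common norm $A\le C\tau$. By \eqref{eq:chi}, for large $C_\epsilon$,
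\[
4\,\dtv^1(P,Q)^2\le\frac{2e^{A^2}}{N}\le2V^{-1/4}\le2e^{-C_\epsilon^2/16}.
\]
Let $M'$ be a round circle of the same length. The images of $P$ and $Q$ lie in opposite quarter arcs, so a slab of width at least $N$ separates them. Their blurred TV is at least $2\Phi(N/2)-1$, which exceeds $1-\epsilon$ for large $C_\epsilon$.

For $k>1$, multiply both curves by $k-1$ circles of radius $\tau$, and place all the distributions at a common point of these circles. The volume is at most $N(C\tau)^k$, which is at most $V\tau^k$ when $C_1$ is large. \qed

\section{Proofs of results from Section~\ref{sec:compare}}

Write $\beta=k\kappa$, and let $\phi_t$ be the density of $\mathcal N(0,tI_k)$. Condition \eqref{eq:small} gives $\beta\le c_0$, $\tau\ge1/c_0$ and
\begin{equation}\label{eq:vol}
\vol(M)\le V\tau^k\le e^{2c_0\tau^2}.
\end{equation}

\subsection{Local geometry and Gaussian integrals}

We use two standard facts about a manifold of reach at least $\tau$.
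\begin{itemize}
\item The map $s_y$ is a diffeomorphism from $M\cap B(y,\tau/4)$ onto a set containing the ball of radius $7\tau/32$ in $T_y$. On this domain, $\frac78|x-y|\le|s_y(x)|\le|x-y|$ \citep[Lemma 2.2]{Divol}.
\item If $|x-y|\le\tau/2$, then $\|\pi_x-\pi_y\|\le2\kappa|x-y|$ \citep[Lemma 3.4]{BSW}.
\end{itemize}
Applying \eqref{eq:fed} along geodesics also shows that the second fundamental form satisfies $|\II(v,v)|\le\kappa|v|^2$.

Thus $M\cap B(y,\tau/4)$ is the graph of $F_y=f_y\circ s_y^{-1}$. This function and the volume element $J_y=\det(I+DF_y^\top DF_y)^{1/2}$ satisfy
\begin{equation}\label{eq:chart}
|F_y(s)|\le\kappa|s|^2,\quad\|DF_y(s)\|\le C\kappa|s|,\quad\|D^2F_y(s)\|\le C\kappa,\quad1\le J_y(s)\le e^{Ck\kappa^2|s|^2}.
\end{equation}
For the third bound, let $x$ be the point above $s$. The component of $D^2F_y(v,v)$ normal to $M$ at $x$ is $\II_x(\tilde v,\tilde v)$, where $\tilde v=v+DF_yv$. This component has at least half the length of $D^2F_y(v,v)$, since $\|\pi_x-\pi_y\|\le1/2$.

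On $B_y$ we have $|f_y|\le1/2$ and $J_y\le C$. Outside $B_y$ we have $1\le\kappa^2|x-y|^4$. Define $G_t(x,y)=(2\pi t)^{-k/2}e^{-|x-y|^2/(2t)}$.

\begin{lemma}\label{lem:gauss}
For $x\in M$, $0<t\le4$ and $j\in\{0,1,2\}$,
\[
\int_MG_t(x,y)|x-y|^{2j}\,dy\le C(kt)^j,\qquad\int_M|G_t(x,y)-H_t(x,y)|\,dy\le C\beta^2 .
\]
\end{lemma}

\begin{proof}
Let $r=|x-y|$. In the chart at $x$, the region $r<\tau/4$ contributes at most
\[
C\int\phi_t(s)e^{Ck\kappa^2|s|^2}|s|^{2j}\,ds\le C(kt)^j
\]
to the first integral, because $k^2\kappa^2\le c_0^2$. For $r\ge\tau/4$, the integrand is at most $Ct^j\,t^{-k/2}e^{-\tau^2/(64t)}$. The function $t^{-k/2}e^{-\tau^2/(64t)}$ increases on $(0,4]$, so the integrand is at most $Ct^je^{-\tau^2/256}$. Now \eqref{eq:vol} gives the first claim.

For the second, differentiate in $y$. We have $\nabla_M(r^2/2)=\pi_y(y-x)$ and $\Delta_M(r^2/2)=k+\langle\operatorname{tr}\II_y,y-x\rangle$. Hence
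\[
\bigl(\partial_t-\tfrac12\Delta_M\bigr)G_t=G_t\cdot\Bigl(\frac{|f_y(x)|^2}{2t^2}+\frac{\langle\operatorname{tr}\II_y,\,y-x\rangle}{2t}\Bigr).
\]
The vector $\operatorname{tr}\II_y$ is normal and has length at most $k\kappa$. By \eqref{eq:fed}, the bracket is at most $\kappa^2(r^4/t^2+kr^2/t)$ in absolute value. The right side therefore has $L_1$ norm at most $C\beta^2$. Since $G_t(x,\cdot)$ converges weakly to $\delta_x$ as $t\to0$, and the heat semigroup contracts $L_1$, Duhamel's formula completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expand}: the first-order expansion}

Let $\xi\sim\mathcal N(0,I_d)$. For each $y\in M$, split it into the independent parts $g=\pi_y\xi$ and $\eta=\xi-g$. Write $\cI[\,\cdot\,]=\int_M\E[\,\cdot\,]\,dy$, and put
\[
q(x)=\phi(g-s_y(x)),\qquad\Theta(x)=k+|x-y|^2+|g|^2 .
\]
With $s=s_y(x)$, we have $\phi(g)q(x)=\phi_2(s)\phi_{1/2}(g-s/2)$ and $\phi_2(s)=G_2(x,y)e^{|f_y(x)|^2/4}$. Consequently,
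\[
\bigl|\one_{B_y}(x)\phi_2(s)-G_2(x,y)\bigr|\le C\kappa^2|x-y|^4G_2(x,y).
\]
Lemma~\ref{lem:gauss} then shows that, uniformly in $x\in M$,
\begin{equation}\label{eq:mass}
\cI[\one_{B_y}(x)q(x)]=1+O(\beta^2),\qquad\cI[\one_{B_y}(x)q(x)\Theta(x)^j]\le Ck^j\quad(j=1,2).
\end{equation}

\paragraph{Step 1: the intrinsic distance.}
We show that
\begin{equation}\label{eq:intr}
2\dM^1(P,Q)=\cI\bigl[|u_y(g)|\bigr]+O(\beta^2).
\end{equation}
Let $K_0(x;y,z)=G_1(y,z)G_1(z,x)$. The same product with $H_1$ in place of $G_1$ has total mass one in $(y,z)$, and integrating it over $y$ returns $H_1(z,x)$. By Lemma~\ref{lem:gauss},
\[
\iint K_0\,dy\,dz=1+O(\beta^2),\qquad2\dM^1(P,Q)=\iint\Bigl|\int K_0\,\mu(dx)\Bigr|\,dy\,dz+O(\beta^2).
\]
We compare $K_0$ with
\[
K_1(x;y,z)=\one\{x,z\in B_y\}\,\frac{\phi(s_y(z))\,\phi(s_y(z)-s_y(x))}{J_y(s_y(z))}.
\]
We claim that
\[
K_1\ge K_0\cdot\Bigl(1-C\kappa^2\bigl(k+|y-z|^2+|z-x|^2\bigr)^2\Bigr).
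\]
If $x,z\in B_y$, this follows from \eqref{eq:chart} and the fact that projection shortens distances. Otherwise $|y-z|^2+|z-x|^2\ge\tau/2$, and the right side is nonpositive. Thus $\iint(K_0-K_1)_+\le C\beta^2$ for each $x$.

Under the substitution $g=s_y(z)$, the integral $\iint K_1$ becomes the part of $\cI[\one_{B_y}(x)q(x)]$ on which $g\in s_y(B_y)$. By \eqref{eq:mass} it is at most $1+O(\beta^2)$, and by the previous bound it is at least $1-O(\beta^2)$. Hence $\iint|K_0-K_1|=O(\beta^2)$, and the part on which $g\notin s_y(B_y)$ is also $O(\beta^2)$. The same substitution turns $\iint|\int K_1\,d\mu|$ into $\cI[|u_y(g)|\one\{g\in s_y(B_y)\}]$. This proves \eqref{eq:intr}.

\paragraph{Step 2: an exact formula for the ambient distance.}
Define
\[
\ell(x)=q(x)\exp\bigl(\langle\eta,f_y(x)\rangle-|f_y(x)|^2/2\bigr),\qquad D=\int_M\ell(x')\,dx' .
\]
Then $\ell(x)$ equals $\psi(y+\xi-x)$ up to a factor that does not depend on $x$. In the integral $\int|\mu*\psi|(z)\,dz$, insert
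\[
1=\frac{\int_M\psi(z-y)\,dy}{\int_M\psi(z-x')\,dx'}
\]
and substitute $z=y+\xi$. Doing the same with $\delta_x$ in place of $\mu$, we obtain
\begin{equation}\label{eq:exact}
2\dtv^1(P,Q)=\cI\Bigl[\frac{|\int\ell\,d\mu|}{D}\Bigr],\qquad\cI\Bigl[\frac{\ell(x)}{D}\Bigr]=1 .
\end{equation}
This formula avoids projecting the noisy point onto $M$, which would not be a local operation when $d$ is large.

\paragraph{Step 3: controlling the denominator.}
Split $D=D_0+D_1+D_2$ according to whether $|x'-y|$ lies in $[0,\sqrt\tau)$, $[\sqrt\tau,\tau/4)$ or $[\tau/4,\infty)$. Set
\[
T=2-D_0-D_1-\min\{D_2,2\}.
\]
Then $T\le1/D$, because $2-D\le1/D$ always holds and $T\le0$ when $D_2>2$. For a signed measure $\nu$ with $|\nu|(M)\le2$, let $N_\nu=\int_{B_y}\ell\,d\nu$. We claim that
\begin{equation}\label{eq:T}
\cI\bigl[|N_\nu|\,T\bigr]=\cI\bigl[|N_\nu|\bigr]+O(\beta^2).
\end{equation}
We treat the three parts of $T-1$ in turn.

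\emph{The part $1-D_0$.} Let $\E_\eta$ and $\sd_\eta$ denote the mean and standard deviation conditional on $g$. We have $\E_\eta D_0=\int\phi(g-s)\one_{s_y(B_y)}(s)J_y(s)\,ds$. The set $s_y(B_y)$ contains the ball of radius $\sqrt\tau/2$, so \eqref{eq:chart} gives $|\one_{s_y(B_y)}J_y-1|\le C\kappa^2(k+|s|^2)^2$ for all $s$. For $x\in B_y$ we also have
\[
\sd_\eta\ell(x)=q(x)\bigl(e^{|f_y(x)|^2}-1\bigr)^{1/2}\le C\kappa|x-y|^2q(x).
\]
It follows that $|\E_\eta D_0-1|\le C\kappa^2(k+|g|^2)^2$ and $\sd_\eta D_0\le C\kappa(k+|g|^2)$. Therefore
\[
\bigl|\E_\eta[|N_\nu|(1-D_0)]\bigr|\le\E_\eta|N_\nu|\cdot|1-\E_\eta D_0|+\sd_\eta(N_\nu)\sd_\eta(D_0)\le C\kappa^2\int_{B_y}q\,\Theta^2\,d|\nu| .
\]
By \eqref{eq:mass}, the contribution to \eqref{eq:T} is $O(\beta^2)$.

\emph{The part $D_1$.} Let $x\in B_y$, let $x'$ be in the middle range, and write $s=s_y(x)$ and $s'=s_y(x')$. Then
\[
\E[\ell(x)\ell(x')]=\phi_2(s)\,\phi_{3/2}(s'-s/2)\,e^{\langle f_y(x),f_y(x')\rangle}.
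\]
Here $\langle f_y(x),f_y(x')\rangle\le\kappa|s'|^2$, $J_y(s')\le e^{\kappa|s'|^2}$ and $1\le4\kappa^2|s'|^4$. With $S\sim\mathcal N(s/2,\frac32I_k)$, we obtain
\[
\E[\ell(x)D_1]\le4\kappa^2\phi_2(s)\,\E\bigl[|S|^4e^{2\kappa|S|^2}\bigr]\le C\kappa^2\phi_2(s)\bigl(k+|x-y|^2\bigr)^2 .
\]
The last step uses $\kappa|s|^2\le1$ and $\kappa k\le c_0$. By \eqref{eq:mass}, the integral over $y\in B_x$ is $O(\beta^2)$.

\emph{The part $\min\{D_2,2\}$.} Let $\{x_j\}$ be a maximal $1$-separated subset of the far range, and put $r_j=|x_j-y|\ge\tau/4$. The sets $M\cap B(x_j,1/2)$ are disjoint. Each has volume at least that of a $k$-dimensional ball of radius $1/4$, which is at least $(2\sqrt k)^{-k}$. By \eqref{eq:vol}, there are at most $e^{3c_0\tau^2}$ of them.

Write $\cL_y(x)=\exp(\langle\xi,x-y\rangle-|x-y|^2/2)$, so that $\ell=\phi(g)\cL_y\le\cL_y$. If $|x'-x_j|\le1$, then $\cL_y(x')\le e^{r_j}\cL_y(x_j)\cL_{x_j}(x')$. Hence
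\[
D_2\le\sum_je^{r_j}\cL_y(x_j)\int_M\cL_{x_j}(x')\,dx' .
\]
Now $\E\,\cL_y(x_j)^{1/2}=e^{-r_j^2/8}$ and $\E\int_M\cL_{x_j}=\vol(M)$. Subadditivity of the fourth root and the Cauchy--Schwarz inequality give
\[
\E D_2^{1/4}\le\sum_je^{r_j/4-r_j^2/16}\vol(M)^{1/4}\le e^{4c_0\tau^2-\tau^2/512}.
\]
We have $\min\{D_2,2\}^2\le4D_2^{1/4}$, and $\E\,\ell(x)^2\le e^{1/4}$ for $x\in B_y$. For small $c_0$, it follows that
\[
\cI\bigl[\one_{B_y}(x)\ell(x)\min\{D_2,2\}\bigr]\le C\vol(M)\,e^{2c_0\tau^2-\tau^2/1024}\le C\kappa^2 .
\]
This completes the proof of \eqref{eq:T}.

\paragraph{Step 4: conclusion.}
Let $\Xi(x)=\ell(x)\bigl(1/D-\one_{B_y}(x)T\bigr)\ge0$. Combining \eqref{eq:exact}, \eqref{eq:T} with $\nu=\delta_x$, and \eqref{eq:mass}, we get $\cI[\Xi(x)]=O(\beta^2)$. Moreover,
\[
\Bigl|\frac{|\int\ell\,d\mu|}{D}-|N_\mu|\,T\Bigr|\le\int\Xi\,d|\mu| .
\]
Using \eqref{eq:T} with $\nu=\mu$, we conclude that $2\dtv^1(P,Q)=\cI[|N_\mu|]+O(\beta^2)$.

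For a normal vector $f$ with $|f|\le1/2$,
\[
\E_\eta\bigl|e^{\langle\eta,f\rangle-|f|^2/2}-1-\langle\eta,f\rangle\bigr|\le\bigl(e^{|f|^2}-1-|f|^2\bigr)^{1/2}\le|f|^2 .
\]
By \eqref{eq:fed} and \eqref{eq:mass}, we may therefore replace $N_\mu$ by $u_y(g)+\langle\eta,w_y(g)\rangle$ at a cost of $O(\beta^2)$. Averaging over $\eta$ and subtracting \eqref{eq:intr} proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:main}: the comparison below the threshold}

We have $0\le\Psi(u,\sigma)\le\sigma$. By \eqref{eq:fed} and \eqref{eq:mass},
\[
\cI\bigl[|w_y(g)|\bigr]\le\kappa\int\cI\bigl[\one_{B_y}(x)q(x)\Theta(x)\bigr]\,|\mu|(dx)\le Ck\kappa .
\]
Proposition~\ref{prop:expand} now gives \eqref{eq:main}. For the second claim we argue as \citet{HB} do for subspaces. Convexity of TV gives $\dtv^1(P,\Pi P)\le\E|X-\Pi X|/\sqrt{2\pi}$, and likewise for $Q$. The triangle inequality finishes the proof. \qed

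\subsection{Proof of Theorem~\ref{thm:worst}: the worst-case error}\label{app:worst}

The upper bound in (i) follows from Theorem~\ref{thm:main}. For both lower bounds we use Lemma~\ref{lem:fold}. Its manifolds belong to $\cM_k(\tau,V)$ when $C_1$ is large. Since they are isometric, \eqref{eq:main} applied on $M^+$ gives
\begin{equation}\label{eq:gap}
\mathrm d^1_{M^-}(P,Q)\le\dtv^1(P_0,Q_0)+C\beta^2 .
\end{equation}
It is therefore enough to bound $\Delta:=\dtv^1(P,Q)-\dtv^1(P_0,Q_0)$ from below by a quantity that dominates $\beta^2$.

\paragraph{Lower bound in (i).}
Apply Lemma~\ref{lem:moment} in dimension $\max\{k-1,1\}\ge k/2$, with $p=\lceil k+3L\rceil$. By \eqref{eq:small}, $\kappa p$ is as small as we wish when $c_0$ is small. In particular, the supports lie within distance $\tau/4$ of the origin. We have $2^{-p}\le\kappa^2$ and $a\asymp\kappa k^2/p$, with $a\le1$. Hence
\[
\Delta\ge2\Phi(a)-1-\kappa^2\ge a/2-\kappa^2 .
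\]
Both $\kappa^2$ and $\beta^2$ are at most $C\kappa p\cdot a$, so they are negligible compared with $a$. This proves the bound.

\paragraph{Lower bound in (ii).}
Let $p$ be the smallest odd integer with $p^{-p/2}\le\kappa^2$. Then $p\le CL/\log L$. Let $\varepsilon_1,\dots,\varepsilon_p$ be independent uniform signs, and put
\[
S=\frac{\varepsilon_1+\dots+\varepsilon_p}{2\sqrt p},\qquad A=\E e^{S^2/2}.
\]
Since $S$ is sub-Gaussian with variance proxy $1/4$, we have $1\le A\le2$. On the first coordinate axis, define
\[
(P_0-Q_0)(\cdot)=\frac2A\,\E\bigl[\varepsilon_1\cdots\varepsilon_p\,e^{S^2/2}\,\one\{S\in\cdot\}\bigr].
\]
The product $\varepsilon_1\cdots\varepsilon_p$ is an odd function of $S$. The positive and negative parts $P_0,Q_0$ are therefore probability measures. Their atoms are $\rho=p^{-1/2}$ apart and lie within $\sqrt p/2\le\tau/4$ of the origin, so Lemma~\ref{lem:fold} applies with $a=c_2\kappa/p$.

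Let $v_+,v_-$ be the blurred densities of $P_0,Q_0$ on the line, and let $\phi$ here be the one-dimensional Gaussian density. Then
\[
v_+(t)+v_-(t)=\frac2A\,\phi(t)\cosh^p\Bigl(\frac{t}{2\sqrt p}\Bigr),\qquad v_+(t)-v_-(t)=\frac2A\,\phi(t)\sinh^p\Bigl(\frac{t}{2\sqrt p}\Bigr).
\]
On $[-1,1]$, the sum is at least $\phi(1)$ and the difference is at most $p^{-p/2}\le\kappa^2$ in absolute value. We have
\[
2\dtv^1(P,Q)=\iint\bigl|v_+(t)\phi(z-a)-v_-(t)\phi(z+a)\bigr|\,dz\,dt .
\]
The inner integral is at least $|v_+-v_-|$. Testing against the sign of $z$ shows that it is also at least $(v_++v_-)(2\Phi(a)-1)$. Using the second bound on $[-1,1]$ and the first elsewhere gives $\Delta\ge ca-\kappa^2$. For fixed $k$ and small $\kappa$, this proves the bound.

\paragraph{A reduction for the remaining upper bounds.}
Fix $y$. Push $\mu|_{B_y}$ forward by $s_y$, multiply by $e^{-|s|^2/2}$, and call the result $\nu$. Then $u_y=\phi U$ and $w_y=\phi W$, where
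\[
U(g)=\int e^{\langle g,s\rangle}\nu(ds),\qquad W(g)=\int e^{\langle g,s\rangle}F_y(s)\,\nu(ds).
\]
The weight $S_y=\int e^{3|s|^2/8}|\nu|(ds)$ satisfies $\int_MS_y\,dy\le C_k$, by Lemma~\ref{lem:gauss} with $t=4$. Since $\Psi$ is positively homogeneous, Proposition~\ref{prop:expand} reduces our task to bounding
\begin{equation}\label{eq:local}
\int_{\R^k}e^{-|g|^2}\,\Psi\bigl(U(g),|W(g)|\bigr)\,dg
\end{equation}
uniformly in $y$, under the normalization $S_y=1$. Because $|g||s|\le0.7|g|^2+|s|^2/2.8$ and $1/2.8<3/8$, this normalization gives
\begin{equation}\label{eq:growth}
\int(1+|s|^4)\,e^{\langle g,s\rangle}|\nu|(ds)\le Ce^{0.7|g|^2}.
\end{equation}
In particular, $|W(g)|\le C\kappa e^{0.7|g|^2}$.

\paragraph{Upper bound in (ii).}
Let $p=\lfloor c_kL/\log L\rfloor$, where $c_k$ is a small constant chosen below, and take $\kappa$ small enough that $p$ is large. Set $\theta=1/40$, $R=\theta\sqrt p$ and
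\[
E=\{g:|g|\le R/2,\ |U(g)|\le\sqrt\kappa\}.
\]
We show that \eqref{eq:local} is at most $C_k\kappa/p$.

The region $|g|>R/2$ contributes at most $C\kappa\int_{|g|>R/2}e^{-0.3|g|^2}dg\le C_k\kappa/p$. On the rest of the complement of $E$, the inequality $\Psi(u,\sigma)\le\sigma^{5/4}|u|^{-1/4}$ gives a contribution of at most $C_k\kappa^{9/8}$. If $\vol(E)<1/p$, then $E$ contributes at most $C\kappa/p$ and we are done. We may therefore assume $\vol(E)\ge1/p$. It suffices to prove that
\begin{equation}\label{eq:Wsmall}
|W(g)|\le C_k\,\frac\kappa p\,e^{0.7|g|^2}\qquad\text{for }|g|\le R/2 .
\end{equation}

\emph{First, $U$ is small on a real ball.} The function $U$ is entire. For $z\in\mathbb C^k$ with $|\operatorname{Re}z|\le R$ and a real unit vector $v$,
\[
|\partial_v^pU(z)|\le\sup_{r\ge0}r^pe^{Rr-3r^2/8}\le e^{2R^2}(2p/e)^{p/2}\le p^{p/2}.
\]
Hence
\begin{equation}\label{eq:deriv}
\frac{(2R)^p}{p!}\,|\partial_v^pU(z)|\le(2e\theta)^p .
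\end{equation}
Fix a real $g$ with $|g|\le R$. By polar coordinates centered at $g$, some line through $g$ meets $E$ in a set of length $l\ge1/(C_kpR^{k-1})$. Choose $p$ points of this set that are at least $l/p$ apart. Lagrange interpolation at these points, with \eqref{eq:deriv} for the remainder, gives
\[
|U(g)|\le p\,(2Rp/l)^{p-1}\sqrt\kappa+(2e\theta)^p\le p^{C_kp}\sqrt\kappa+(2e\theta)^p .
\]
Since $\sqrt\kappa=e^{-L/2}$, a small enough $c_k$ makes the first term at most $\theta^p$. Thus $|U|\le(7\theta)^p$ on the real ball of radius $R$.

\emph{Second, $U$ is small at complex arguments.} Fix real $g,\lambda$ with $|g|,|\lambda|\le R/2$, and consider $t\mapsto U(g+t\lambda)$. By \eqref{eq:deriv}, its Taylor polynomial of degree $p-1$ approximates it to within $(2e\theta)^p$ on the closed complex unit disc. This polynomial is therefore at most $2(7\theta)^p$ on $[-1,1]$. By Bernstein's inequality, the modulus at $t=i$ of a polynomial of degree at most $p$ is at most $(1+\sqrt2)^p$ times its maximum on $[-1,1]$. Since $7\theta(1+\sqrt2)<1/2$, we obtain
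\begin{equation}\label{eq:complex}
|U(g+i\lambda)|\le3\cdot2^{-p}.
\end{equation}

\emph{Third, $F_y$ is close to a band-limited function.} Let $\tilde F=\chi(\cdot/p)F_y$, which is well defined because $2p\le\tau/8$. By \eqref{eq:chart},
\[
\|D^2\tilde F\|\le C\kappa,\qquad\int|\tilde F|\le C_k\kappa p^{k+2},\qquad|F_y(s)-\tilde F(s)|\le\kappa|s|^4/p^2 .
\]
Fix an even Schwartz function $K$ on $\R^k$ with integral one and Fourier transform supported in $\{|\lambda|\le1/2\}$. Let $F^*$ be the convolution of $\tilde F$ with $R^kK(R\,\cdot)$. Taylor's theorem gives $|\tilde F-F^*|\le C_k\kappa/R^2$. By Fourier inversion and \eqref{eq:complex}, for $|g|\le R/2$,
\[
\Bigl|\int e^{\langle g,s\rangle}F^*(s)\,\nu(ds)\Bigr|=(2\pi)^{-k}\Bigl|\int_{|\lambda|\le R/2}\widehat{F^*}(\lambda)\,U(g+i\lambda)\,d\lambda\Bigr|\le C_k\kappa\,p^{2k+2}2^{-p}.
\]
These estimates hold for vector-valued functions with no dependence on $d$. Together with \eqref{eq:growth}, they prove \eqref{eq:Wsmall}. \qed

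\subsection{Proof of Theorem~\ref{thm:fixed}: the rate on a fixed manifold}

A compact smooth manifold has positive reach, so \eqref{eq:small} holds for small $h$. We dilate $M$ by $1/h$, keeping the symbol $h$ for the original bandwidth. In this subsection, constants may depend on $M$. The remainder in Proposition~\ref{prop:expand} is $O(h^2)$.

\begin{lemma}\label{lem:sub}
Let $U\in C^3[0,1]$ satisfy $|U''|\le K$ and $|U'''|\le K$. For every $\epsilon>0$,
\[
\int_0^1\bigl(\epsilon|U''|-|U|\bigr)_+\,dt\le24K\epsilon^{3/2}.
\]
\end{lemma}

\begin{proof}
By considering $\lambda\in[|U''|/2,|U''|)$, we see that at every point
\[
\bigl(\epsilon|U''|-|U|\bigr)_+\le2\epsilon\int_0^\infty\one\{|U''|>\lambda,\ |U|\le2\epsilon\lambda\}\,d\lambda .
\]
Fix a connected component of $\{|U''|>\lambda\}$, and suppose that $\{|U|\le2\epsilon\lambda\}$ meets it in measure greater than $2l$. The intersection then contains three points at least $l$ apart. The second divided difference of $U$ at these points exceeds $\lambda/2$ in absolute value and is at most $4\epsilon\lambda/l^2$. So $l^2<8\epsilon$, and the intersection has measure at most $6\sqrt\epsilon$.

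The number of components is at most $\one\{|U''(0)|>\lambda\}+\#\{t:|U''(t)|=\lambda\}$. By Banach's indicatrix formula, the integral of this number over $\lambda$ is at most $|U''(0)|+\int_0^1|U'''|\le2K$. Combining the three estimates proves the lemma.
\end{proof}

\paragraph{Upper bound.}
We bound \eqref{eq:local}. By smoothness and compactness, on $s_y(B_y)$ we have
\[
F_y(s)=h\sum_{i,j}A_{ij}s_is_j+O(h^2|s|^3)
\]
uniformly in $y$, with bounded vectors $A_{ij}$ depending on $y$. Multiplication by $s_is_j$ corresponds to applying $\partial_i\partial_j$ to $U$. Let $\mathcal E$ consist of the coordinate vectors $e_i$ and the vectors $(e_i+e_j)/\sqrt2$ for $i\ne j$. Polarization and \eqref{eq:growth} give
\[
|W(g)|\le Ch\max_{v\in\mathcal E}|\partial_v^2U(g)|+Ch^2e^{0.7|g|^2}.
\]
The function $\Psi$ is increasing and $1$-Lipschitz in its second argument, so
\[
\Psi(U,|W|)\le\sum_{v\in\mathcal E}\E\bigl(Ch|Z|\,|\partial_v^2U|-|U|\bigr)_++Ch^2e^{0.7|g|^2}.
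\]
For each $v$, tile $\R^k$ by unit cubes $\mathcal Q$ with an edge parallel to $v$. Apply Lemma~\ref{lem:sub} with $\epsilon=Ch|Z|$ to the segments of $\mathcal Q$ in direction $v$. By \eqref{eq:growth}, we may take $K=C\sup_{\mathcal Q}e^{0.7|g|^2}$. The sum of $\sup_{\mathcal Q}e^{-|g|^2}\cdot\sup_{\mathcal Q}e^{0.7|g|^2}$ over all cubes is finite. Hence \eqref{eq:local} is $O(h^{3/2})$.

\paragraph{Lower bound.}
Since $M$ is compact, not all of its geodesics are straight lines. So there are a point $o$ and a unit tangent vector $v$ at $o$ such that $b=\II_o(v,v)\ne0$, computed before dilation. Let $x_0,\dots,x_3$ be the points at times $0,h,2h,3h$ on the geodesic from $o$ in direction $v$. After dilation,
\[
x_j=o+jv+\tfrac12hj^2b+O(h^2).
\]
Define
\[
\Lambda(t)=(e^t-1)^2(e^t-\lambda)=\sum_{j=0}^3a_je^{jt},
\]
where $\lambda$ is chosen so that $\E\Lambda(Z)=0$. Since $\E(e^Z-1)^3>0$, we have $\lambda>1$. Thus $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)\ne0$. The measure $\sum_ja_je^{j^2/2}\delta_{x_j}$ has total mass $\E\Lambda(Z)=0$. Multiplying it by a suitable constant $a_*>0$ gives a measure $\mu=P-Q$.

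Let $y\in M$ satisfy $|y-o|\le1$. Each of $f_y(o)$, $\pi_yb$ and $v^\perp:=v-\pi_yv$ is $O(h)$. With $v_y=\pi_yv/|\pi_yv|$, it follows that
\[
s_y(x_j)=s_y(o)+jv_y+O(h^2),\qquad f_y(x_j)=f_y(o)+jv^\perp+\tfrac12hj^2b+O(h^2).
\]
Put $g'=g-s_y(o)$ and $t=\langle g',v_y\rangle$. Since $\phi(g'-jv_y)=\phi(g')e^{jt-j^2/2}$,
\begin{align*}
u_y(g)&=a_*\phi(g')\Lambda(t)+O(h^2),\\
w_y(g)&=a_*\phi(g')\bigl\{f_y(o)\Lambda(t)+v^\perp\Lambda'(t)+\tfrac12hb\Lambda''(t)\bigr\}+O(h^2).
\end{align*}
On the set where $|g'|\le1$ and $|t|\le\sqrt h$, we have $|u_y|\le Ch$ and $|w_y|\ge ch$ for small $h$. There
\[
\Psi(u_y,|w_y|)\ge h\,\E(c|Z|-C)_+,
\]
which is a positive multiple of $h$. This set has volume at least $c\sqrt h$, and $\phi(g)$ is bounded below on it. The admissible points $y$ also have volume bounded below. Since $\Psi\ge0$ everywhere, Proposition~\ref{prop:expand} gives $\dtv^1(P,Q)-\dM^1(P,Q)\ge ch^{3/2}-Ch^2$. \qed

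\section{Proofs of results from Section~\ref{sec:infer}}

\subsection{Proof of Proposition~\ref{prop:ucb}: certifying intrinsic similarity}

The coverage statement follows from the validity of \eqref{eq:U} and the left side of \eqref{eq:main}. For the expectation, the triangle inequality reduces the claim to $\E\dtv^1(\widehat P_n,P)\le\frac12\sqrt{\vol(M)/n}$, together with the same bound for $Q$.

Let $\bar D(z)=\int_M\psi(z-x')\,dx'$, which has integral $\vol(M)$. Bounding the variance at each $z$ and applying the Cauchy--Schwarz inequality gives
\[
2\,\E\dtv^1(\widehat P_n,P)\le\int\Bigl(\frac1n\int\psi(z-x)^2P(dx)\Bigr)^{1/2}dz\le\Bigl(\frac{\vol(M)}{n}\sup_{x\in M}\int\frac{\psi(z-x)^2}{\bar D(z)}\,dz\Bigr)^{1/2}.
\]
The last integral equals $\E[1/\int_M\cL_x(x')\,dx']$. With $r=|x'-x|$, we have
\[
\Bigl(\int_Me^{-r^2}\Bigr)^2\le\int_M\cL_x\cdot\int_M\frac{e^{-2r^2}}{\cL_x},\qquad\E\Bigl[\frac1{\cL_x(x')}\Bigr]=e^{r^2}.
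\]
Therefore $\E[1/\int_M\cL_x]\le1/\int_Me^{-r^2}$. Finally, Lemma~\ref{lem:gauss} with $t=1/2$ gives $\int_Me^{-r^2}\ge\pi^{k/2}(1-C\beta^2)\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:infer}: the limit for any confidence bound}

Take either of the two pairs $(P,Q)$ on $M^-$ from Appendix~\ref{app:worst}. As $k\ge2$, the corresponding $P_0,Q_0$ lie in $\R^{k-1}$. Hence $P$ and $Q$ lie in a $k$-dimensional linear subspace of $\R^{2k+1}$, within distance $\tau/4+a\le\tau/3$ of the origin. Let $M'\in\cM_k(\tau,V)$ be a rotated copy of $M_0\times\{0\}$ whose flat disc lies in this subspace. Then $P$ and $Q$ are also supported on $M'$.

If $y\in M'$ and $B_y$ meets the supports, then $|y|\le\tau/3+\sqrt\tau<\tau$. So $y$ belongs to the flat disc, and $f_y$ vanishes on the supports. Thus $w_y\equiv0$ for every $y\in M'$. Proposition~\ref{prop:expand} and \eqref{eq:gap} give
\[
\mathrm d^1_{M'}(P,Q)\ge\dtv^1(P,Q)-C\beta^2\ge\mathrm d^1_{M^-}(P,Q)+\Delta-C\beta^2 .
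\]
By Appendix~\ref{app:worst}, $\Delta-C\beta^2$ is at least $ck^2\kappa/(k+L)$ for the first pair. For the second pair it is at least $c\kappa\log L/L$ when $\kappa$ is small in terms of $k$.

The law of the data depends only on $(P,Q)$. Validity on $M'$ therefore forces $\hat U\ge\mathrm d^1_{M'}(P,Q)$ with probability at least $1-\alpha$, whatever the sample sizes. This proves the theorem with $M=M^-$. \qed

\end{document}
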